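# Instance-Wise Parameter-Free Stochastic Optimization: Matching the Best Step-Size Schedule on Every Convex Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

A parameter-free method is said to match tuned SGD when it matches the worst-case *bound* of SGD over a class of objectives. On a particular objective, tuned SGD can be polynomially better than that bound. We show that this instance-wise performance can be matched whenever gradient noise dominates discretization error. Our benchmark is the last iterate of SGD whose entire schedule of $T$ step sizes is optimized for the given convex objective and initial point, against the worst noise of a given magnitude. Knowing only that magnitude, our method uses $\tilde O(T)$ stochastic gradients. With high probability its error is at most $8$ times the benchmark, plus an arbitrarily small term, in every dimension. A self-bounding grid search makes the method fully parameter-free, at the cost of an ensemble error. We also prove that step decay with a tuned initial step size is near-optimal on every such Lipschitz objective, whereas a fixed grid needs $\tilde\Omega(\sqrt T)$ schedules to always contain a near-optimal one. Finally, when the noise is smaller than the Lipschitz constant, no gradient-based method has such a guarantee.

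## 1 Introduction

The performance of stochastic gradient descent (SGD) depends on its step-size schedule, and tuning the schedule is expensive. Parameter-free optimization tries to remove this cost (Carmon & Hinder, 2022; Attia & Koren, 2024; Khaled & Jin, 2024; Kreisler et al., 2024). Recently, Zhao et al. (2026) obtained fully parameter-free methods by grid search. They derive the search ranges from a *target rate*, that is, a worst-case bound written in terms of a few problem parameters.

All of these guarantees compare a method with a bound. A user cares about a different comparison, the one that Zhao et al. make in their experiments: how does the method compare with the best tuned run *on the same problem*? The two can be far apart. We give a one-dimensional example where, up to logarithms, the worst-case bound is $T^{-1/2}$, a logarithmic grid of schedules cannot beat $T^{-1}$, and the best schedule attains $T^{-3/2}$.

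We therefore ask whether one method can match, on each convex objective, the best schedule for that objective. The competitor has $T$ hyperparameters, chosen with complete knowledge of the objective, and there is no formula for its error to serve as a target rate. An answer needs a *lower* bound on the error of SGD that holds objective by objective and schedule by schedule.

**Table 1.** What adaptive methods compete with.

| Reference | Objectives | Benchmark |
|---|---|---|
| Carmon & Hinder (2022) | convex, Lipschitz | worst-case rate |
| Juditsky & Nesterov (2014) | uniformly convex | worst-case rate for each exponent |
| Zhao et al. (2026) | convex, Hölder smooth | worst-case accelerated rate |
| Zhu et al. (2016) | convex, one-dimensional | local minimax risk |
| **Ours [Theorems 2 and 3]** | convex, any dimension, noise-dominated | best SGD schedule for the given objective |

Our contributions are as follows.

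- We prove a *steering lemma*. Unbiased noise can force the last iterate of SGD exactly onto the endpoint of any suitable approximate gradient flow (Section 3.1).
- For Lipschitz objectives, we deduce that tuning $T$ step sizes reduces to tuning one, the initial step size of step decay (Theorem 1).
- We give a method that matches the best schedule on every instance with polylogarithmic overhead (Theorem 2), and a fully parameter-free version of it (Theorem 3).
- We show that no small fixed grid of schedules has this property (Theorem 4), and that conditions on the noise are necessary (Theorem 5).

**Organization.** Section 2 defines the benchmark, and Section 3 develops our framework. Section 4 presents the algorithms and compares them with earlier work. Section 5 gives the lower bounds, and Section 6 concludes. Proofs not given in the text appear in the appendix.

## 2 Preliminaries

**Notations.** Norms are Euclidean, $(a)_+=\max\{a,0\}$, and $\nabla\ell(x)$ is the subgradient of minimal norm. The symbols $\tilde O$ and $\tilde\Omega$ hide logarithmic factors. The confidence level is $\delta\in(0,1/3)$.

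### 2.1 Optimization Problem Setups

We minimize a convex function $\ell:\mathbb R^d\to\mathbb R$ from an initial point $x^0$. Let $x^\star$ be the nearest minimizer, $\ell^\star=\ell(x^\star)$ and $d_0=\|x^0-x^\star\|$. The user chooses any $d_\epsilon>0$, and we write $\bar d_0=\max\{d_0,d_\epsilon\}$. We consider two setups.

- **Lipschitz.** The objective is $G$-Lipschitz. We put $\mathcal B=\mathbb R^d$ and $\Gamma(h)=3G$.
- **Smooth.** The gradient is $L_\ell$-Lipschitz. We put $\mathcal B=\{x:\|x-x^\star\|\le2\bar d_0\}$ and $G=2L_\ell\bar d_0$. We put $\Gamma(h)=G\sqrt{L_\ell h}$ for $h\le1/L_\ell$, and $\Gamma(h)=\infty$ otherwise.

In both setups $\|\nabla\ell\|\le G$ on $\mathcal B$. The nondecreasing function $\Gamma(h)$ measures the discretization error of a step of size $h$ (Lemma 4).

**Assumption 1.** Each query at $x$ returns an independent vector $g(x)$, whose law depends only on $x$, such that $\mathbb E g(x)=\nabla\ell(x)$ and $\|g(x)-\nabla\ell(x)\|\le\Delta$.

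**Assumption 2** (used only in Theorem 3). A value oracle returns independent unbiased estimates of $\ell(x)$ with error at most $\sigma_\ell$.

### 2.2 Definition of the Instance-Wise Benchmark

A *schedule* is a sequence $\eta=(\eta_1,\dots,\eta_m)$ of positive numbers. SGD starts at $x_1=x^0$ and sets $x_{t+1}=x_t-\eta_tg(x_t)$. Define
$$\mathrm{Risk}(\eta)=\sup_g\ \mathbb E\,\ell(x_{m+1})-\ell^\star,\qquad \mathrm{depth}(\eta)=1+\log_2\frac{\|\eta\|}{\eta_m}.$$
The supremum is over oracles satisfying Assumption 1. **The objective and the initial point are fixed.** Constant, linear, cosine, polynomial and warmup-stable-decay schedules have depth $O(\log m)$.

**Definition 1.** Fix $T\ge1$ and $\Lambda\ge1$. A schedule is *admissible* if its length is at most $T$, its depth is at most $\Lambda$, and
$$\Gamma\big(\max\nolimits_t\eta_t\big)\le\frac{\Delta}{80\Lambda}.\tag{1}$$
Let $\mathrm{OPT}$ be the infimum of $\mathrm{Risk}(\eta)$ over admissible schedules, and put
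$$\gamma^\star=\frac{\Delta}{200\Lambda\sqrt T}.$$

One should think of $\Lambda=O(\log T)$. Condition (1) says that noise dominates discretization error. In the Lipschitz setup it reads $\Delta\ge240\Lambda G$ and puts no restriction on the step sizes. In the smooth setup it allows every noise level, and only caps the step sizes at $L_\ell^{-1}\min\{1,(\Delta/(160\Lambda L_\ell\bar d_0))^2\}$.

### 2.3 Gradient Flow

We use the following classical facts (Brézis, 1973, Chapter III). For each $y$ there is a unique Lipschitz curve $t\mapsto\Phi_ty$ starting at $y$ with right derivative $-\nabla\ell(\Phi_ty)$. The maps $\Phi_t$ form a semigroup and are nonexpansive. The *speed* $v_y(t)=\|\nabla\ell(\Phi_ty)\|$ is nonincreasing, and $\ell(\Phi_ty)=\ell(y)-\int_0^tv_y^2$. In particular, $\mathcal B$ is invariant.

For $s\le t$ we have $\frac{d}{ds}\frac12\|\Phi_sy-u\|^2\le\ell(u)-\ell(\Phi_sy)$ and $\ell(\Phi_sy)\ge\ell(\Phi_ty)+(t-s)v_y(t)^2$. Integration gives
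$$t\big(\ell(\Phi_ty)-\ell(u)\big)+\tfrac12t^2v_y(t)^2\le\tfrac12\|y-u\|^2.\tag{2}$$
Taking $u=\Phi_ty$ and $u=x^\star$, and using that the speed is nonincreasing, we obtain
$$t\,v_y(t)\le\|\Phi_ty-y\|\le t\,v_y(0),\qquad t\,v_y(t)\le\|y-x^\star\|.\tag{3}$$

## 3 Our Shadowing Framework

**Framework Overview.** We compare a method with a schedule $\eta$ in three steps.

1. Regard the run of the method as an approximate gradient flow.
2. Cut or extend that path so that its duration is $\sum_t\eta_t$.
3. Construct noise under which SGD with schedule $\eta$ ends exactly where the path ends.

The comparison never computes the error of either method.

### 3.1 General Idea of Steering

**An Intuitive Example.** Let $x^0=0$ and
$$\ell_D(x)=\max\{D-x,\ \mu(x-D)\},\qquad D\in[1,2],\quad\mu=\frac1{2\sqrt T}.\tag{4}$$
To the right of $D$ the slope is too small to detect, so distance lost there is not recovered. A good schedule knows when it will reach $D$ and shrinks its steps just before arriving. To compete, a method must follow the flow with an accuracy proportional to the *remaining* time. The next definition captures this.

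**Definition 2.** A path $Y:[0,S]\to\mathcal B$ with $Y(0)=x^0$ is a *$c$-shadow* if there is a function $Z$ with $0\le Z(s)\le c(S-s)$ and
$$\|Y(s')-\Phi_{s'-s}Y(s)\|\le Z(s)-Z(s')\qquad\text{for all }0\le s\le s'\le S.$$

**Lemma 1 (Steering).** *Let $\eta$ have length $m$, and let $Y$ be a $c$-shadow of duration $S=\sum_t\eta_t$. Suppose that $0<\beta<\Delta/40$ and $\beta\ge\max\{\Gamma(\max_t\eta_t),\,2c\sqrt m\}$. Then there is an oracle satisfying Assumption 1 under which*
$$\Pr[x_{m+1}=Y(S)]\ge(1-40\beta/\Delta)^{\mathrm{depth}(\eta)}.$$

The noise acts along the line from the iterate to the path, so that the distance between them becomes a gambler's fortune. Each time the remaining noise budget halves, a gambler's-ruin argument shrinks this distance accordingly.

Taking $\beta=\Delta/(80\Lambda)$ and using $(1-\frac1{2\Lambda})^\Lambda\ge\frac12$ gives the form that we need. For every admissible $\eta$ and every $\frac54\gamma^\star$-shadow of duration $S=\sum_t\eta_t$,
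$$\ell(Y(S))-\ell^\star\le2\,\mathrm{Risk}(\eta).\tag{5}$$

The next two lemmas produce shadows from runs of SGD.

**Lemma 2 (Simulation).** *Run $n$ steps of SGD with constant step size $h$ from $y\in\mathcal B$, where $\Gamma(h)\le\Delta$. For $p\le1/2$, with probability at least $1-p$,*
$$\|x_{t+1}-\Phi_{th}y\|\le4h\Delta\sqrt{n\ln(1/p)}\qquad\text{for all }t\le n.$$

**Lemma 3 (Gluing).** *Let $y_0=x^0$ and $y_1,\dots,y_K\in\mathcal B$. Let $\tau_k>0$ and $s_k=\tau_1+\dots+\tau_k$. Suppose that for all $1\le k\le K$,*
$$\|y_k-\Phi_{\tau_k}y_{k-1}\|\le\alpha\tau_k,\qquad s_k+\tau_k\le S.$$
*The path that jumps to $y_k$ at time $s_k$ and otherwise follows the flow is a $2\alpha$-shadow of duration $S$. If it is frozen at its position $z$ from some time $s\ge s_K$ onward, it is a $(2\alpha+\|\nabla\ell(z)\|)$-shadow.*

### 3.2 A First Application: One Hyperparameter Suffices

Step decay with parameter $S$ runs $k$ stages of $n$ steps each, with step size $2^{-i}S/n$ in stage $i$.

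**Theorem 1.** *Consider the Lipschitz setup with $\Delta\ge240\Lambda G$. Let $k\ge1$ and $n=\lceil64(\Delta/\gamma^\star)^2\ln(k/\delta)\rceil=O(T\Lambda^2\ln(k/\delta))$. For every admissible $\eta$ and every oracle satisfying Assumption 1, the last iterate $x$ of step decay with $S=\sum_t\eta_t$ satisfies, with probability at least $1-\delta$,*
$$\ell(x)-\ell^\star\le2\,\mathrm{Risk}(\eta)+2^{-k}G^2S.$$

*Proof.* Let $y_i$ be the iterate after stage $i$, and let $\tau_i=2^{-i}S$. By Lemma 2, with probability at least $1-\delta$ we have $\|y_i-\Phi_{\tau_i}y_{i-1}\|\le\gamma^\star\tau_i/2$ for all $i$. Since $s_i+\tau_i=S$, Lemma 3 gives a $\gamma^\star$-shadow that ends at $\Phi_{\tau_k}x$. The loss there is at least $\ell(x)-G^2\tau_k$. Now apply (5). ∎

Step decay is known to be nearly minimax optimal for least squares (Ge et al., 2019). Theorem 1 shows that, with a polylogarithmically larger budget, it competes with every admissible schedule on each individual objective.

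## 4 Instance-Wise Parameter-Free Convex Optimization

It remains to find the right duration $S$. Section 5 shows that a small grid cannot do so. Algorithm 1 instead follows the flow until its speed falls to about $\gamma$, and locates that moment by doubling and halving a time scale $\tau$. Before advancing by $\tau$, it checks that the flow is still fast at time $3\tau$.

---

**Algorithm 1** FlowSearch

**Input:** $x^0$, speed $\gamma>0$, effort $M\ge1$, $d_\epsilon$, $\delta$.

**Subroutine** $\mathrm{Probe}(\tau,\alpha,\theta)$. On its $i$-th call, set $n=\lceil64M(\gamma/\alpha)^2\ln(2i^2/\delta)\rceil$. Run $4n$ steps of SGD from the current point $y$ with step size $\tau/n$, and let $p_r$ be the iterate after $rn$ steps. If $\|p_4-p_3\|>\theta\tau$, the probe *passes* and sets $y\leftarrow p_1$. Otherwise it *fails* and leaves $y$ unchanged.

1. Set $y=x^0$ and $\tau_{\min}=d_\epsilon/(\gamma\sqrt M)$.
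2. *Doubling.* For $j=0,1,\dots$, call $\mathrm{Probe}(2^j\tau_{\min},\gamma/50,1.04\gamma)$. Stop at the first failure, and let $J$ be that value of $j$.
3. *Halving.* For $j=J-1,\dots,0$, put $\alpha=\gamma/(120J)$ and $w_j=1.08\gamma+14(J-j)\alpha$. Repeat $\mathrm{Probe}(2^j\tau_{\min},\alpha,w_j-2\alpha)$ until it fails.

**Output:** $x^{\rm out}=y$.

---

Write $H=\log_2(4\Lambda T\bar d_0/d_\epsilon)$ and $Q=T\Lambda^2H^3\ln(H/\delta)$. We require that
$$\Gamma\Big(\frac{\bar d_0}{\Delta\sqrt T}\Big)\le\Delta.\tag{6}$$
In the Lipschitz setup this follows from (1). In the smooth setup it holds once $T\ge16(L_\ell\bar d_0/\Delta)^6$.

**Theorem 2.** *Suppose that Assumption 1 and (6) hold. Run Algorithm 1 with $\gamma\in[\gamma^\star/2,\gamma^\star]$ and $M\in[\Delta^2/\gamma^2,2\Delta^2/\gamma^2]$. With probability at least $1-\delta$, it halts after $O(Q)$ gradient queries, and*
$$\ell(x^{\rm out})-\ell^\star\le8\,\mathrm{OPT}+\frac{4G^2d_\epsilon}{\Delta}.$$

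The only problem parameter that the algorithm uses is $\Delta$. The cost of shrinking the additive term is polylogarithmic.

**Remark 1 (All target rates at once).** Suppose that some admissible schedule has expected error at most $\epsilon^{\rm tar}(T,\Delta,p^1,\dots,p^r)$ under Assumption 1, on a class of objectives with parameters $p^1,\dots,p^r$. Then $\mathrm{OPT}\le\epsilon^{\rm tar}$ on that class, so Algorithm 1 inherits the rate. It needs to know neither the parameters nor the class, and its overhead does not depend on $r$. For example, it inherits the optimal Lipschitz rate of linear decay (Defazio et al., 2023).

**Remark 2 (Less noise).** Assumption 1 only requires an upper bound on the noise. In the classical model $\|g(x)\|\le G$, one can take $\Delta=240\Lambda G$. Every such rate that is polynomial in the gradient bound then transfers up to a power of $\Lambda$. For $120G<\Delta<240\Lambda G$, the same proof with $\beta=3G$ applies without condition (1), with the factor $8$ replaced by $4(1-120G/\Delta)^{-\Lambda}$.

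### 4.1 Full Parameter-Freeness

With gradients alone, one cannot adapt to both unknown noise and unknown distance, even for worst-case rates (Attia & Koren, 2024; Khaled & Jin, 2024; Carmon & Hinder, 2024). With noisy values we can apply the self-bounding idea of Zhao et al. (2026). If $\gamma^\star\ge\|\nabla\ell(x^0)\|$, then the constant path is a shadow and $x^0$ is already competitive. This gives a computable search range for $\gamma$.

---

**Algorithm 2** Fully Parameter-Free FlowSearch

**Input:** oracle budget $B$, $x^0$, $d_\epsilon$, $\delta$.

1. Let $\hat g^0$ be the average of $\lfloor B/3\rfloor$ gradients at $x^0$. If $\hat g^0=0$, return $x^0$.
2. Put $I=\lceil\log_2B\rceil$ and $N=(I+1)^2$. For $0\le i,j\le I$, run Algorithm 1 with $\gamma=2^{-i}\|\hat g^0\|$ and $M=2^j$. Abort any run that needs more than $B/(3N)$ queries.
3. Query the value oracle $\lfloor B/(3N+3)\rfloor$ times at $x^0$ and at each output.

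**Output:** the candidate with the smallest average value.

---

**Theorem 3.** *There is a universal constant $C$ with the following property. Suppose that Assumptions 1 and 2 and (6) hold, and that $B\ge\max\{CNQ,(1+G/\Delta)^2\}$. With probability at least $1-3\delta$, Algorithm 2 satisfies*
$$\ell(x^{\rm out})-\ell^\star\le8\,\mathrm{OPT}+\frac{4G^2d_\epsilon}{\Delta}+O\Big(\sigma_\ell\sqrt{\frac{N\ln(N/\delta)}{B}}\Big).$$

Here $T$, $\Lambda$ and $\Delta$ appear only in the analysis. The guarantee holds for each choice of them that meets the hypotheses.

### 4.2 Discussions of Our Results

**Comparison with Zhao et al. (2026).** Their grid search matches a chosen target rate, and ours matches the actual risk of every admissible schedule. The results are incomparable at low noise, where their method is accelerated and ours is not. Algorithm 2 uses their self-bounding idea and the ensemble step of Attia & Koren (2024).

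**Other instance-wise guarantees.** Zhu et al. (2016) define a function-specific local minimax risk and attain it, up to logarithms, in one dimension. Zou et al. (2021) and Wu et al. (2025) compare tuned algorithms instance by instance for least squares. We know of no earlier instance-wise comparison with tuned SGD for general convex objectives.

**Small gradients are not enough.** Near-stationary points can be found with a similar number of queries (Allen-Zhu, 2018; Davis & Drusvyatskiy, 2018). In example (4), however, the point $x=3$ is near-stationary and has error of order $T^{-1/2}$, while $\mathrm{OPT}=\tilde O(T^{-3/2})$. It matters which near-stationary point is returned.

**Methodology.** Comparing discrete iterations with the flow is classical (Benaïm, 1999; Peypouquet & Sorin, 2010), and Lemmas 2 and 4 are estimates of that kind. Carmon & Hinder (2022) search over step sizes with a computable test. Gurel-Gurevich et al. (2014) study how well a controlled martingale can be localized at a point. Our contribution is to use such control to turn the run of one algorithm into a lower bound for all schedules.

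## 5 Limits of Instance-Wise Adaptation

Attia & Koren (2024) asked whether self-tuning can outperform simple hyperparameter search. For our benchmark, it outperforms the best member of any small fixed grid by a polynomial factor.

**Theorem 4.** *Let $T$ be sufficiently large, $\Lambda=\lceil2\log_2T\rceil$ and $\Delta=240\Lambda$. Consider the $1$-Lipschitz objectives (4).*

1. *For every $D\in[1,2]$, we have $\mathrm{OPT}=O(T^{-3/2}\log^{9/2}T)$.*
2. *For any $N$ admissible schedules, there is $D\in[1,2]$ for which each of them has risk at least $1/(16NT)$.*

Hence a grid that always contains a schedule within a polylogarithmic factor of $\mathrm{OPT}$ has $\tilde\Omega(\sqrt T)$ members.

**Theorem 5.** *Let $G,\Delta>0$, and consider any randomized method that makes at most $B\ge1$ gradient queries. There are a convex $G$-Lipschitz function on $\mathbb R$ and an oracle satisfying Assumption 1 with the following properties.*

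1. *With probability at least $2/5$, the method has error at least $\min\{G,\Delta\}\,d_0/(48\sqrt B)>0$.*
2. *With this oracle, one tuned step of SGD reaches a minimizer.*
3. *If $\Delta<G$, one tuned step reaches a minimizer under every oracle satisfying Assumption 1.*

Part 2 shows that the supremum over the noise cannot be removed from the benchmark. Part 3 shows that the condition $\Delta\ge240\Lambda G$ is necessary up to the factor $240\Lambda$.

## 6 Conclusion

When noise dominates discretization error, a single method matches the best SGD schedule on every convex objective with polylogarithmic overhead. Our constants are not optimized, and we make no empirical claims.

Two directions remain open. The first is to determine the optimal competitive ratio for $G\le\Delta\lesssim\Lambda G$. The second is to find which richer benchmarks can be matched, since ours does not include momentum, iterate averaging or gradient-dependent step sizes.

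## A Omitted Details for Section 3

This section uses Lemmas 4 and 5, which are proved in Appendix D.

### A.1 Proof of Lemma 1

Put $y_t=Y(\sum_{s<t}\eta_s)$ and $\zeta_t=\|y_{t+1}-\Phi_{\eta_t}y_t\|$. Put $R_t=(\sum_{s\ge t}\eta_s^2)^{1/2}$, so that $R_{m+1}=0$. Definition 2 and the Cauchy–Schwarz inequality give
$$\sum_{s\ge t}\zeta_s\le c\sum_{s\ge t}\eta_s\le\beta R_t/2.\tag{7}$$
Write $u_t=x_t-\eta_t\nabla\ell(x_t)$ and $c_t=0.9\Delta\eta_t$.

**From a strategy to an oracle.** We build a finite tree of iterates, starting from $x^0$. At a node $x_t$ we will specify one or two *tentative successors*, with mean $u_t$ and each within distance $c_t$ of $u_t$. These may depend on the history, whereas an oracle may depend only on the query point.

To remove this dependence, fix a unit vector $e$ and put
$$\xi_0=\min\{0.1\Delta\min\nolimits_t\eta_t,\ \beta\eta_m/(2m)\}.$$
For $t<m$, split each tentative successor $p$ equally between $p+\xi e$ and $p-\xi e$. Choose $\xi\in(0,\xi_0]$ so that both points differ from all points constructed earlier. This excludes only finitely many values of $\xi$. At $t=m$ we do not split.

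All internal nodes are now distinct points. At an internal node $x_t$, let $g(x_t)$ have the law of $(x_t-x_{t+1})/\eta_t$. Everywhere else, let $g=\nabla\ell$. This oracle satisfies Assumption 1, and SGD follows the tree until it reaches a leaf.

**Epochs.** The first epoch starts at time $1$. An epoch that starts at time $a$, with $R=R_a$, ends at the first time $a'$ with $R_{a'}\le R/2$. The next epoch starts at $a'$, unless $a'=m+1$. Since $R_a\ge\eta_m$ at every start, there are at most $\mathrm{depth}(\eta)$ epochs.

Call a node at an epoch boundary $t$ *good* if $\|x_t-y_t\|\le10\beta R_t$. The root is good, and a good node at time $m+1$ equals $Y(S)$. Boundary nodes that are not good become leaves. It suffices to pass from a good node at time $a$ to a good node at time $a'$ with probability at least $1-40\beta/\Delta$.

**An invariant.** Within an epoch we maintain $\|x_t-y_t\|\le W_t+b_t$, where $W_t\ge0$ is random and $b_t$ is deterministic. Set $W_a=9\beta R$, $b_a=\beta R$, and
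$$b_t'=b_t+\frac{\beta\eta_t^2}{2R}+\zeta_t,\qquad b_{t+1}=b_t'+\xi_0.$$
By (7) and the choice of $\xi_0$, all of these numbers $b_t,b'_t$ lie in $[\beta R,2.5\beta R]$. Lemma 4 gives
$$\|u_t-y_{t+1}\|\le\sqrt{(W_t+b_t)^2+\beta^2\eta_t^2}+\zeta_t\le W_t+b_t'.\tag{8}$$

**Case of $R_{a'}\ge R/4$.** Let $W_t$ be the martingale of Lemma 5 with increments bounded by $c_t$. Use the tentative successor
$$y_{t+1}+\frac{W_{t+1}+b_t'}{W_t+b_t'}\,(u_t-y_{t+1}).$$
Its mean is $u_t$. By (8), it lies within $|W_{t+1}-W_t|\le c_t$ of $u_t$ and within $W_{t+1}+b_t'$ of $y_{t+1}$. So the invariant holds after splitting.

We have $\sum_{a\le t<a'}c_t^2\ge\frac34(0.9\Delta R)^2$. Lemma 5 therefore gives $\Pr[W_{a'}>0]\le35\beta/\Delta$. If $W_{a'}=0$, then $\|x_{a'}-y_{a'}\|\le2.5\beta R\le10\beta R_{a'}$, so the node is good.

**Case of $R_{a'}<R/4$.** Let $t=a'-1$. Then $\eta_t^2>R^2/4-R^2/16$, so $c_t>0.389\Delta R$. At each earlier step $s$ of the epoch, use the tentative successor $u_s$ and keep $W$ constant. By (8),
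$$r:=\|u_t-y_{a'}\|\le11.5\beta R\le30(\beta/\Delta)\,c_t<c_t.$$
At step $t$, the tentative successor is $y_{a'}$ with probability $c_t/(c_t+r)$. Otherwise it is the point at distance $c_t$ from $u_t$ in the opposite direction. The mean is $u_t$.

The first outcome has probability at least $1-30\beta/\Delta$. It yields a good node, because the distance to $y_{a'}$ is at most $\xi_0\le\beta R_{a'}$ if $a'\le m$, and is zero if $a'=m+1$. ∎

### A.2 Proof of Lemma 2

Let $b=h\Delta\sqrt n$ and $\psi(v)=\sqrt{\|v\|^2+b^2}$. This function is $1$-Lipschitz and $(1/b)$-smooth. Put
$$e_t=x_t-\Phi_{(t-1)h}y,\qquad e_t'=x_t-h\nabla\ell(x_t)-\Phi_{th}y.$$
Lemma 4 gives $\psi(e_t')\le\psi(e_t)+h^2\Delta^2/(2b)$. By smoothness of $\psi$,
$$\psi(e_{t+1})\le\psi(e_t)+\frac{h^2\Delta^2}{b}+X_t,\qquad X_t=-h\langle\nabla\psi(e_t'),\,g(x_t)-\nabla\ell(x_t)\rangle.$$
The $X_t$ are martingale differences with $|X_t|\le h\Delta$, and $\psi(e_1)=b$. By the maximal Azuma–Hoeffding inequality, with probability at least $1-p$, all $t\le n$ satisfy
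$$\|e_{t+1}\|\le b\big(2+\sqrt{2\ln(1/p)}\big)\le4b\sqrt{\ln(1/p)}.\qquad∎$$

### A.3 Proof of Lemma 3

Let $\lambda=\|\nabla\ell(z)\|$ if the path is frozen, and $\lambda=0$ otherwise. Define
$$Z(s)=\alpha\sum_{k:\,s_k>s}\tau_k+\lambda(S-s).$$
By nonexpansiveness and (3), $\|Y(s')-\Phi_{s'-s}Y(s)\|$ is at most $\lambda(s'-s)$ plus the total length of the jumps in $(s,s']$. This is at most $Z(s)-Z(s')$.

Let $k$ be the first index with $s_k>s$, if there is one. Then $\tau_k\le S-s_k$, and the later $\tau$'s sum to at most $S-s_k$. Hence $Z(s)\le(2\alpha+\lambda)(S-s)$. ∎

## B Omitted Details for Section 4

### B.1 Proof of Theorem 2

Call a probe *accurate* if $\|p_r-\Phi_{r\tau}y\|\le\alpha\tau$ for $r=1,3,4$. By (3), an accurate probe satisfies
$$v_y(4\tau)-2\alpha\le\|p_4-p_3\|/\tau\le v_y(3\tau)+2\alpha.$$
Every probe has $\alpha\le\gamma/50$ and $\theta-2\alpha\ge\gamma$. For an accurate probe, it follows that
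$$\text{pass}\ \Rightarrow\ v_y(3\tau)\ge\gamma,\qquad\text{fail}\ \Rightarrow\ v_y(4\tau)\le\theta+2\alpha.\tag{9}$$

**Number of probes.** The following three statements hold as long as all probes made so far are accurate. Put $\bar\tau=\bar d_0/\gamma$.

*(a) Every time scale is at most $\bar\tau$.* This is true of $\tau_{\min}$. During doubling, the earlier scales sum to less than the current scale $\tau$, so $\|y-x^\star\|\le d_0+\gamma\tau/50$. If the probe passes, (3) and (9) give $3\gamma\tau\le d_0+\gamma\tau/50$. Thus $2\tau\le\bar\tau$. In particular, $J\le\log_2(\sqrt M\bar d_0/d_\epsilon)=O(H)$.

*(b) Each halving level has at most five passes.* Put $w_J=1.08\gamma$. Let level $j$ have scale $\tau$ and start at $y$. The preceding probe failed at scale $2\tau$, so $v_y(8\tau)\le w_{j+1}$ by (9). After five passes, the current point $y'$ satisfies $\|y'-\Phi_{5\tau}y\|\le5\alpha\tau$. The next probe then has
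$$\|p_4-p_3\|\le\|\Phi_{9\tau}y-\Phi_{8\tau}y\|+12\alpha\tau\le(w_{j+1}+12\alpha)\tau=(w_j-2\alpha)\tau,$$
so it fails.

*(c) The current point stays in $\mathcal B$.* By (a) and (b), the scales of the passing probes sum to at most $6\bar\tau$. Hence $\|y-x^\star\|\le d_0+6\gamma\bar\tau/50\le2\bar d_0$.

The next probe therefore starts in $\mathcal B$ and has step size at most $\bar\tau/M\le\bar d_0/(\Delta\sqrt T)$. By (6) and Lemma 2, the $i$-th probe has error at most
$$8\tau\Delta\sqrt{\ln(2i^2/\delta)/n}\le\alpha\tau$$
with conditional probability at least $1-\delta/(2i^2)$. So all probes are accurate with probability at least $1-\delta$. On this event there are at most $7J+1$ probes, which use $O(MH^3\ln(H/\delta))=O(Q)$ queries. We fix a run in this event from now on.

**A Lyapunov function.** Let $y_0=x^0,y_1,\dots,y_K=x^{\rm out}$ be the successive current points. Let $\tau_1,\dots,\tau_K$ be the scales of the passing probes. Put $\lambda=1.2\gamma$ and $z=\Phi_{4\tau_{\min}}y_K$. The last probe fails at scale $\tau_{\min}$, so (9) gives
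$$\|\nabla\ell(z)\|\le w_0\le\lambda,\qquad\ell(x^{\rm out})\le\ell(z)+4G^2\tau_{\min}\le\ell(z)+4G^2d_\epsilon/\Delta.\tag{10}$$

The values $\ell(y_k)$ need not decrease, so we work with
$$U(y)=\inf_{t\ge0}\{\ell(\Phi_ty)+\lambda^2t\}=\ell(y)-\int_0^\infty(v_y^2-\lambda^2)_+ .$$
The two expressions agree because $v_y$ is nonincreasing. The second one shows that $U(z)=\ell(z)$ and that
$$U(y)-U(\Phi_\tau y)=\int_0^\tau\min\{v_y^2,\lambda^2\}.\tag{11}$$

By (2) and nonexpansiveness, $\ell(\Phi_{t+h}y')\le\ell(\Phi_ty)+\|y-y'\|^2/(2h)$. Adding $\lambda^2(t+h)$ and optimizing over $h$ and $t$ shows that $U$ is $\sqrt2\lambda$-Lipschitz. With (9) and (11), this gives
$$U(y_k)\le U(y_{k-1})-\gamma^2\tau_k+\sqrt2\lambda\gamma\tau_k/50\le U(y_{k-1}).$$

Let $m_k=\ell(\Phi_{2\tau_k}y_{k-1})$. Then $\ell(z)=U(z)\le U(y_{k-1})\le m_k+2\lambda^2\tau_k$. By (9), the flow from $y_{k-1}$ has speed at least $\gamma$ on $[2\tau_k,3\tau_k]$, so $m_k-\ell^\star\ge\gamma^2\tau_k$. Since $2\lambda^2\le3\gamma^2$,
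$$\ell(z)-\ell^\star\le4(m_k-\ell^\star)\qquad\text{for all }1\le k\le K.\tag{12}$$

**Comparison with a schedule.** Fix an admissible $\eta$. Let $S=\sum_t\eta_t$ and $s_k=\tau_1+\dots+\tau_k$.

*Case of $s_k+\tau_k>S$ for some $k$.* Take the first such $k$, and apply Lemma 3 to $y_0,\dots,y_{k-1}$. This gives a $0.04\gamma$-shadow that ends at $\Phi_{S-s_{k-1}}y_{k-1}$. Since $S-s_{k-1}<2\tau_k$, its final loss is at least $m_k$.

*Case of $s_k+\tau_k\le S$ for all $k$.* Apply Lemma 3 to $y_0,\dots,y_K$, and freeze the path at $z$ from time $s_K+4\tau_{\min}$ if that time is reached. This gives a $1.24\gamma$-shadow whose final loss is at least $\ell(z)$.

In both cases, (12) and (5) give
$$\ell(z)-\ell^\star\le4\big(\ell(Y(S))-\ell^\star\big)\le8\,\mathrm{Risk}(\eta).$$
The steering oracle depends on the fixed run. This is allowed because $\mathrm{Risk}(\eta)$ is a supremum over all oracles. Taking the infimum over $\eta$ and using (10) completes the proof. ∎

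### B.2 Proof of Theorem 3

The average of $n$ independent mean-zero vectors of norm at most $\Delta$ has norm larger than $t$ with probability at most $2e^{-nt^2/(2\Delta^2)}$ (Pinelis, 1994). For large $C$, it follows that $\|\hat g^0-\nabla\ell(x^0)\|\le\gamma^\star/2$ with probability at least $1-\delta$. Assume this event.

**Case of $\gamma^\star\ge2\|\hat g^0\|$.** Then $\|\nabla\ell(x^0)\|\le\gamma^\star$. By Lemma 3 with $K=0$, the constant path is a $\gamma^\star$-shadow of any duration. By (5), $\ell(x^0)-\ell^\star\le2\,\mathrm{OPT}$.

**Case of $\gamma^\star<2\|\hat g^0\|$.** The hypothesis on $B$ gives $\gamma^\star\ge\Delta/\sqrt B$ and $\|\hat g^0\|\le G+\Delta\le\Delta\sqrt B$. Hence $\gamma^\star\ge\|\hat g^0\|/B$, and the grid contains some $\gamma\in[\gamma^\star/2,\gamma^\star]$. For large $C$, it also contains some $M\in[\Delta^2/\gamma^2,2\Delta^2/\gamma^2]$. With probability at least $1-\delta$, this run is not aborted and satisfies the bound of Theorem 2.

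Finally, Hoeffding's inequality and a union bound show that all value estimates have error $O(\sigma_\ell\sqrt{N\ln(N/\delta)/B})$ with probability at least $1-\delta$. The selection loses at most twice this amount. ∎

## C Omitted Details for Section 5

### C.1 Proof of Theorem 4

**Part 1.** Let $n=\lfloor T/2\rfloor$, $K=\Delta\sqrt{12\ln T}$ and $w=2K/\sqrt n$. Take $n$ steps of size $h_1=(D-2w)/n$, followed by $n$ steps of size $h_2=6w/n$. For large $T$ this schedule is positive and has depth at most $1+\log_2T$, so it is admissible.

Fix any oracle. By Azuma's inequality, with probability at least $1-2T^{-4}$, the noise summed over every interval of $k$ steps has absolute value at most $K\sqrt k$. Assume this event. Since $h_1K\sqrt n\le w$, the first phase stays below $D$ and ends in $[D-3w,D-w]$. Since $h_2(n-K\sqrt n)\ge3w$ for large $T$, some iterate of the second phase is at least $D$. Let $x$ be the final iterate.

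If $x<D$, suppose that $k$ steps remain after the last iterate that is at least $D$. Then
$$D-x\le h_2(2-k+K\sqrt k)\le h_2(2+K^2/4).$$
If $x\ge D$, start instead from the last iterate below $D$. This gives $x-D\le h_2(1+K\sqrt n)$, so $\ell_D(x)\le h_2K$.

In both cases $\ell_D(x)\le h_2K^2=O(T^{-3/2}\log^{9/2}T)$. Outside the event, the loss is $O(\Delta)$ because $\sum_t\eta_t=O(1)$. That case contributes $O(\Delta T^{-4})$ to the expectation.

**Part 2.** The interval $[1,2]$ cannot be covered by $N$ open intervals of length $1/N$. So some $D\in[1,2]$ is at distance at least $1/(2N)$ from the duration $S=\sum_t\eta_t$ of each given schedule.

The path $Y(s)=\min\{s,D+\mu(s-D)\}$ is a $2\mu$-shadow, with $Z(s)=2\mu(S-s)$, and $2\mu\le\frac54\gamma^\star$. Its final loss is at least $\mu^2|S-D|\ge1/(8NT)$. Now apply (5). ∎

### C.2 Proof of Theorem 5

Let $x^0=0$ and $\mu=\min\{G,\Delta\}/(16\sqrt B)$. Put $a=(G+\Delta)/(G-\Delta)$ if $\Delta<G$, and $a=1$ otherwise. Define
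$$\ell_+(x)=G(1-x)_++\mu(x-a)_+,$$
$$\ell_-(x)=\max\{G(1-x)+\mu(3a-1),\ \mu(3a-x),\ 0\}.$$
Both are convex and $G$-Lipschitz with minimum $0$. Their sets of minimizers are $[1,a]$ and $[3a,\infty)$.

For $x<1$, let the oracle return $-G$. For $x\ge1$, let it return $\pm\Delta/2$ with probabilities $\frac12\pm\nabla\ell(x)/\Delta$. This satisfies Assumption 1.

**Part 1.** The success probabilities under the two objectives lie in $[7/16,9/16]$ and differ by at most $1/(8\sqrt B)$. Each query therefore contributes Kullback–Leibler divergence at most $4/(63B)$. By the chain rule and Pinsker's inequality, the two laws of the output are within total variation $1/5$. Thus
$$\Pr\nolimits_+[x^{\rm out}\ge2a]+\Pr\nolimits_-[x^{\rm out}<2a]\ge4/5.$$
Each of these events implies error at least $\mu a\ge\mu d_0/3$ on the corresponding objective.

**Part 2.** The oracle is exact at $x^0$. Use step size $1/G$ for $\ell_+$ and $3a/G$ for $\ell_-$.

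**Part 3.** Under any oracle, a step of size $\eta$ lands in $[\eta(G-\Delta),\eta(G+\Delta)]$. Use $\eta=1/(G-\Delta)$ for $\ell_+$ and $\eta=3a/(G-\Delta)$ for $\ell_-$. ∎

## D Supporting Lemmas

**Lemma 4.** *For all $x\in\mathbb R^d$, $y\in\mathcal B$ and $h>0$,*
$$\|x-h\nabla\ell(x)-\Phi_hy\|^2\le\|x-y\|^2+h^2\Gamma(h)^2.$$

*Proof.* Put $q_s=\nabla\ell(x)-\nabla\ell(\Phi_sy)$. The left side equals $\|x-y-\int_0^hq_s\,ds\|^2$. Since $\|\Phi_sy-y\|\le sG$, it is at most
$$\|x-y\|^2+\int_0^h\Big(h\|q_s\|^2+2sG\|q_s\|-2\langle q_s,x-\Phi_sy\rangle\Big)\,ds.$$
In the Lipschitz setup, the inner product is nonnegative and $\|q_s\|\le2G$. The integral is then at most $6h^2G^2$.

In the smooth setup, co-coercivity bounds the inner product below by $\|q_s\|^2/L_\ell$. For $h\le1/L_\ell$, the integrand is at most $2sG\|q_s\|-\|q_s\|^2/L_\ell\le L_\ell s^2G^2$. The integral is then at most $L_\ell h^3G^2/3$. ∎

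**Lemma 5 (Gambler's ruin).** *Let $c_1,\dots,c_k>0$, $A=(\sum_ic_i^2)^{1/2}$ and $W_0=w\ge0$. At step $i$, put $r=\min\{W_{i-1},c_i\}$. Set $W_i=W_{i-1}-r$ with probability $c_i/(c_i+r)$, and $W_i=W_{i-1}+c_i$ otherwise. Then $W$ is a nonnegative martingale, and $\Pr[W_k>0]\le3w/A$.*

*Proof.* Each increment has conditional mean $0$ and conditional variance $rc_i$, and $0$ is absorbing. Moreover, $\Pr[W_i>0\mid W_{i-1}]\le r/c_i$.

We may assume that $w<A$. Let $\nu$ be the first time at which $W\ge A$. Then $\Pr[\nu\le k]\le w/A$, and the stopped process is at most $2A$. Therefore
$$A^2\Pr[\nu>k,\,W_k>0]\le\sum_ic_i^2\Pr[\nu\ge i,\,W_i>0]\le\sum_i\mathbb E\big[(W_i-W_{i-1})^2\mathbf 1_{\nu\ge i}\big]\le\mathbb E\,W_{\min\{\nu,k\}}^2\le2Aw.$$
Adding the two probabilities proves the claim. ∎
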